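\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{center}
\Large\bf How Much Do Threshold Strategies Lose in Optimal Stopping
of Several Independent Diffusions?
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We consider discounted optimal stopping of $d$ independent copies of a regular
one-dimensional diffusion with inaccessible boundaries and a common starting
point. The payoff is a nonnegative, continuous, nondecreasing function of the
largest coordinate. Let $R_d$ be the worst ratio, over such payoffs, of the
optimal value to the value of the best constant threshold. We show that $R_d$ is
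governed by a variance $v_d$, which is computed from the increasing fundamental
solution of the diffusion. If $v_d$ is bounded in $d$, so is $R_d$; otherwise
$R_d\sim v_d/(\log v_d)^2$. The supremum of $R_d$ over all such diffusions is
asymptotic to $2\log d/(\log\log d)^2$. Every geometric Brownian motion has this
order of loss, while for the Ornstein--Uhlenbeck process the loss is bounded.
A two-stage modification of the threshold strategy earns at least $0.31$ of the
optimal value, when this is finite, for every $d$.
\end{abstract}

{\bf 1. Introduction.}\quad
Let $X_t$, $t\ge0$, be a diffusion on an interval $\I=\,]l,r[$ governed by the
equation
\[
dX_t=a(X_t)\,dt+\sigma(X_t)\,dW_t,\qquad X_0=x,
\]
where $\sigma>0$ and $(1+|a|)/\sigma^2$ is locally integrable, so that $X$ is
regular. We assume that neither end of $\I$ can be reached in finite time.

Put $\tau_p=\inf\{t\ge0:\ X_t\ge p\}$. For $\lambda>0$ let $\psi_\lambda$ be the
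increasing fundamental solution of $a u'+\frac12\sigma^2u''=\lambda u$,
normalized by $\psi_\lambda(x)=1$. Then $e^{-\lambda t}\psi_\lambda(X_t)$ is a
positive local martingale, and $\E e^{-\lambda\tau_p}=1/\psi_\lambda(p)$ for
$p\ge x$ (see \cite[Chapter II]{BS}). We fix a discount rate $\rho>0$ and write
$\psi=\psi_\rho$.

For $p\in[x,r[$ the variable $N_p=\psi(p)e^{-\rho\tau_p}$ has mean one, so
$d\Q_p=N_p\,d\Pb$ defines a probability measure. Under $\Q_p$ the mean and the
variance of $\log N_p$ are
\begin{equation}\label{muv}
\mu(p)=\Bigl(1-\rho\frac{\partial}{\partial\rho}\Bigr)\log\psi_\rho(p),\qquad
v(p)=-\rho^2\frac{\partial^2}{\partial\rho^2}\log\psi_\rho(p).
\end{equation}

Suppose that an investor watches $d$ projects and may launch one of them. Their
states $X^1,\dots,X^d$ are independent copies of $X$. The payoff function $g$
belongs to the class $\G$ of continuous nondecreasing functions
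$g:\I\to[0,\infty[$, $g\not\equiv0$. The optimal value is
\[
U_d=\sup_\tau\E\,e^{-\rho\tau}\max_{i\le d}g(X^i_\tau),
\]
where $\tau$ runs over the stopping times of the joint filtration and the reward
is zero on $\{\tau=\infty\}$. A \emph{threshold strategy} launches the first
project that reaches a fixed level $p$. The value over these strategies is
\[
V_d=\sup_{p\in[x,r[}\ g(p)\,\E\max_{i\le d}e^{-\rho\tau^i_p}.
\]
Finding $V_d$ is a maximization in one variable, whereas $U_d$ leads to a
free-boundary problem in $d$ variables. We ask how much can be lost by solving
the first problem instead of the second, that is, how large is
\[
R_d=\sup\{U_d/V_d:\ g\in\G,\ V_d<\infty\}.
\]
This number depends on $d$, on the diffusion, on $x$ and on $\rho$.

\bigskip
{\bf 2. Background.}\quad
For $d=1$, Arkin and Slastnikov \cite{AS13,AS15} treat the problem over
threshold strategies as a problem in its own right. They solve it in terms of the
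function $h=g/\psi$ and, for payoffs that are smooth above the threshold, give
necessary and sufficient conditions for its solution to remain optimal among all
stopping times. Other conditions for exact optimality can be found in \cite{Vi}
and, for random walks and L\'evy processes, in \cite{LY}. Exact optimality may
fail for a monotone convex payoff and one geometric Brownian motion \cite{GS}.
With several assets, even the call on the maximum has an exercise region that is
not described by a threshold for the maximum \cite{BD}. These results do not say
how large the loss is, and we know of no earlier estimate of $R_d$.

Worst-case guarantees for threshold rules are familiar from prophet inequalities
for sequences of independent rewards. See Samuel-Cahn \cite{SC}, the sharp
results in \cite{GMZ} and, for discounted sequences, \cite{KP}. Bowers, Lindgren
and Waggoner \cite{BLW} carry such guarantees over to a choice among independent,
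undiscounted, finite Markov search processes, which the decision maker advances
one at a time. In these works the loss is a constant factor. In our problem the
projects move simultaneously, and the threshold is imposed on the state rather
than on the discounted reward. We shall see that no universal constant exists.

The answer is expressed through
\begin{equation}\label{vd}
v_d=\sup\{v(p):\ p\in[x,r[,\ \mu(p)\le\log d\}.
\end{equation}
Our main result, Theorem 2, implies that for each diffusion either both $v_d$ and
$R_d$ are bounded, or $v_d\to\infty$ and $R_d\sim v_d/(\log v_d)^2$. Its proof
uses the known structure of diffusion hitting times \cite{Ke,Ya}. Boundedness of
the variances of hitting times has appeared before in a different question, that
of the tail $\sigma$-field of a diffusion \cite{Ro}.

Section 3 contains bounds that hold even for projects of different types; the
truncation used there is the one from \cite{SC}. In Section 4 we study the law of
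$\tau_p$ under $\Q_p$. The main theorem and the worst case over all diffusions
are obtained in Section 5. Section 6 treats mean-reverting processes and the call
option.

\bigskip
{\bf 3. Projects of arbitrary type.}\quad
For a single project started from $y$, the value over threshold strategies is
(see \cite[Section 3]{AS13})
\[
V(y)=\psi(y)\sup_{p\ge y}h(p),\qquad h=g/\psi .
\]
If $V$ is finite at one point, then it is finite, positive and continuous on
$\I$. Clearly $V\ge g$, and $V/\psi$ does not increase. Also $V$ does not
decrease. Indeed, for $y<y'$ a threshold $p\in[y,y']$ yields at most $g(y')$, and
a threshold $p>y'$ yields at least as much from $y'$ as from $y$.

In this section the independent diffusions $X^i$ may have different laws,
starting points $x_i$ and payoffs $g_i$, each as in Section 1. Let $\psi^i$ and
$V^i$ be the corresponding functions, and let
$U=\sup_\tau\E e^{-\rho\tau}\max_i g_i(X^i_\tau)$.

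\medskip
{\sc Lemma 1.} {\it Let $f_i\ge g_i$ be positive, continuous, nondecreasing
functions such that $f_i/\psi^i$ does not increase. For
$\theta\ge\max_i f_i(x_i)$ put
\[
S_i=\inf\{t\ge0:\ e^{-\rho t}f_i(X^i_t)\ge\theta\},\qquad
q(\theta)=\sum_{i\le d}\Pb(S_i<\infty).
\]
Then $U\le\theta(1+q(\theta))$ and
$\Pb(\min_iS_i<\infty)\ge1-e^{-q(\theta)}$.}

\medskip
{\it Proof.} The second inequality follows from independence. For the first, take
a stopping time $\tau$ and put $Y_i=e^{-\rho\tau}f_i(X^i_\tau)$, with $Y_i=0$ if
$\tau=\infty$. On $\{Y_i>\theta\}$ we have $S_i\le\tau<\infty$ and
\[
f_i(X^i_\tau)>\theta e^{\rho\tau}\ge\theta e^{\rho S_i}=f_i(X^i_{S_i}).
\]
Hence $X^i_\tau>X^i_{S_i}$, and so
$Y_i\le(f_i/\psi^i)(X^i_{S_i})\,e^{-\rho\tau}\psi^i(X^i_\tau)$ on this event.
Since $e^{-\rho t}\psi^i(X^i_t)$ is a positive supermartingale in the joint
filtration,
\[
\E[Y_i;\,Y_i>\theta]\le\E[e^{-\rho S_i}f_i(X^i_{S_i});\,S_i<\infty]
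=\theta\,\Pb(S_i<\infty).
\]
It remains to use $\max_iY_i\le\theta+\sum_iY_i\mathbf 1\{Y_i>\theta\}$.
\quad$\Box$

\medskip
A \emph{two-stage strategy} with level $\theta$ waits until one of the processes
$e^{-\rho t}V^i(X^i_t)$ reaches $\theta$. It then drops all other projects and
applies to the selected one a threshold chosen according to its current state.

\medskip
{\sc Theorem 1.} {\it Let $\theta_0=\max_iV^i(x_i)$ be finite. Then:

\emph{i)} $U\le(d+1)\theta_0$; in particular, $R_1\le2$;

\emph{ii)} some two-stage strategy earns at least $0.31\,U$.}

\medskip
{\it Proof.} We apply Lemma 1 with $f_i=V^i$. Taking $\theta=\theta_0$ gives i).

ii) Fix $\eps\in\,]0,1[$. At the second stage use the first rational threshold,
in a fixed enumeration, that yields at least $(1-\eps)V^i$ from the current
state. If $q(\theta)\ge1$, this strategy earns at least
$(1-\eps)(1-e^{-1})\theta$. Since $q(\theta_0)\ge1$ and $U<\infty$, the number
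$\theta^*=\sup\{\theta\ge\theta_0:\ q(\theta)\ge1\}$ is well defined and finite.
For every $\theta>\theta^*$ we have $U\le2\theta$, so $U\le2\theta^*$. Now take
$\eps$ small and $\theta$ close to $\theta^*$ with $q(\theta)\ge1$, and note that
$(1-e^{-1})/2>0.31$. \quad$\Box$

\medskip
{\bf Remark.} After the change of variables in \cite{DK}, the bound $R_1\le2$
becomes the classical fact that a quasi-concave function is at least half of its
least concave majorant \cite[Chapter 2]{BSh}.

\medskip
{\bf Example 1} (the constant $2$ cannot be lowered). Let
$dX_t=\sigma X_t\,dW_t$, $x=1$ and $g(y)=\max(1,y)$, a payoff of the type
considered in \cite{GS}. Since $\Pb(\tau_p<\infty)=1/p$, we have $V_1=1$.
Stopping at the exit from $]\eps,1/\eps[$ gives the undiscounted mean payoff
$2/(1+\eps)$, and the exit time tends to zero in probability as
$\sigma\to\infty$.

\medskip
{\bf Example 2} (for different projects the loss can be linear in $d$). Let
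$X^i_t=t+W^i_t$ and $\rho=3/2$, so that $\psi(y)=e^y$. Put $y_i=3^in$ and
$g_i(y)=\exp(y-|y-y_i|)$, and let $n\to\infty$ with $d$ fixed. Under $\Q_p$ the
drift before $\tau_p$ equals $2$. Thus, as $p\to\infty$, the ratio $\tau_p/p$
tends in probability to $1$ under $\Pb$ and to $1/2$ under $\Q_p$.

Give each project its own threshold $p_i\ge0$, and launch the one that reaches
its threshold first. Project $k$ contributes $e^{-|p_k-y_k|}$ times the
probability that it is first, computed with $X^k$ under $\Q_{p_k}$ and the others
under $\Pb$. Projects with $|p_k-y_k|>\sqrt n$ therefore contribute $o(1)$. If
$i$ is the least of the remaining indices, then each remaining $k>i$ also
contributes $o(1)$, because $y_k/2\ge3y_i/2$. So no choice of thresholds yields
more than $1+o(1)$.

On the other hand, accept project $i$ at time $\tau^i_{y_i}$ only if
$\tau^i_{y_i}\le3y_i/4$. This event has probability $o(1)$ under $\Pb$ and
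$1-o(1)$ under $\Q_{y_i}$. Hence $U\ge d-o(1)$.

\bigskip
{\bf 4. Distribution of threshold stopping times.}\quad
We use two known facts about the law of $\tau_p$, $p>x$, conditioned on
$\{\tau_p<\infty\}$.

\smallskip
(K) It is infinitely divisible, and its L\'evy measure has a completely monotone
density (Kent \cite{Ke}).

(Y) It is the law of $\xi+\zeta$, where $\xi$ and $\zeta$ are independent, $\xi$
has a completely monotone density, and $\zeta$ is a convergent sum, possibly
finite or empty, of independent exponential variables (Yamazato \cite{Ya}; see
also \cite{JS}).

\smallskip
Define the nondecreasing function
\[
\Lambda_p(u)=-\log\Q_p(\log N_p\ge u)\in[0,\infty],\qquad u\in\mathbb R .
\]

{\sc Lemma 2.} {\it
\emph{i)} The functions $\mu$ and $v$ vanish at $x$, are continuous, and
\begin{equation}\label{incr}
0<v(p')-v(p)\le2\,(\mu(p')-\mu(p))\qquad\text{for }x\le p<p'<r .
\end{equation}

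\emph{ii)} For $p>x$ the function $\Lambda_p$ is convex, and it is continuous as
a map into $[0,\infty]$. Moreover,
\begin{equation}\label{tails}
\Lambda_p\bigl(\mu(p)-\sqrt{v(p)}\bigr)\le\log2,\qquad
\Lambda_p(\mu(p)+u)\ge\frac{u^2}{2v(p)}\quad(u\ge0).
\end{equation}

\emph{iii)} Let the diffusion, $x$, $\rho$, $p$ and $u>0$ vary along a sequence
so that $u/v(p)\to0$ and $u^2/v(p)\to\infty$. Then
$\Lambda_p(\mu(p)+u)\sim u^2/(2v(p))$.}

\medskip
{\it Proof.} i) By (K),
\[
\log\psi_\lambda(p)=k_0+k_1\lambda+\int_0^\infty(1-e^{-\lambda s})\pi(s)\,ds,
\]
where $k_0,k_1\ge0$ and $\pi$ does not increase. By (Y), $\pi\not\equiv0$. From
(\ref{muv}),
\[
\mu(p)=k_0+\int_0^\infty(e^{\rho s}-1-\rho s)e^{-\rho s}\pi(s)\,ds,\qquad
v(p)=\int_0^\infty(\rho s)^2e^{-\rho s}\pi(s)\,ds .
\]
Thus $0<v(p)\le2\mu(p)\le2\log\psi(p)$. The increments of $v$, $\mu$ and
$\log\psi$ over $[p,p']$ are the same three quantities for the process started
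from $p$. This gives (\ref{incr}) and continuity.

ii) Passing to $\Q_p$ multiplies the laws of $\xi$ and $\zeta$ in (Y) by
$e^{-\rho s}$, up to constants, and keeps these variables independent. So $\xi$
still has a nonincreasing density, and $\zeta$ is still a sum of independent
exponential variables. The distribution function of $\xi$ is concave on
$[0,\infty[$, hence log-concave on $\mathbb R$. Log-concavity is preserved by
convolution with an exponential density and by pointwise limits. Therefore the
continuous function $s\mapsto\Q_p(\tau_p\le s)$ is log-concave. Since
$\log N_p=\log\psi(p)-\rho\tau_p$, the first assertion follows.

The first inequality in (\ref{tails}) is Cantelli's inequality. For $\eta\ge0$
let $K(\eta)$ be the logarithm of the $\Q_p$-mean of
$\exp\{\eta(\log N_p-\mu(p))\}$. Then $K(0)=K'(0)=0$ and
$K''(\eta)=\int_0^\infty(\rho s)^2e^{-(1+\eta)\rho s}\pi(s)\,ds$. The
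substitution $s'=(1+\eta)s$ and the monotonicity of $\pi$ give
\begin{equation}\label{K}
(1+\eta)^{-3}v(p)\le K''(\eta)\le v(p).
\end{equation}
In particular $K(\eta)\le v(p)\eta^2/2$, and Chernoff's bound gives the second
inequality in (\ref{tails}).

iii) We use Cram\'er's change of measure. Fix $\delta>0$ and put
$\eta=(1+\delta)u/v(p)$, so that $\eta\to0$. Under the probability measure
proportional to $N_p^\eta\,d\Q_p$, the variable $\log N_p-\mu(p)$ has mean
$K'(\eta)\sim(1+\delta)u$ and variance at most $v(p)=o(u^2)$, by (\ref{K}). So it
lies in $[u,(1+2\delta)u]$ with probability tending to one. Returning to $\Q_p$,
we get
\[
\Lambda_p(\mu(p)+u)\le\eta(1+2\delta)u-K(\eta)+o(1).
\]
Here $K(\eta)\sim(1+\delta)^2u^2/(2v(p))$. Letting $\delta\to0$ gives an upper
bound that matches (\ref{tails}). \quad$\Box$

\bigskip
{\bf 5. The loss for identical projects.}\quad
We return to $d$ copies of one diffusion. By (\ref{vd}) and Lemma 2\,i),
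\begin{equation}\label{vcomp}
v_d-2(\log d-\mu(p))^+\le v(p)\le v_d+2(\mu(p)-\log d)^+,\qquad p\in[x,r[.
\end{equation}
In particular, $v_d\le2\log d$.

\medskip
{\sc Theorem 2.} {\it
\emph{i)} There is an absolute constant $C$ such that
\[
R_d\le C\,\frac{v_d+2}{(\log(v_d+2))^2}.
\]

\emph{ii)} Let the diffusion, $x$, $\rho$ and $d$ vary along any sequence for
which $v_d\to\infty$. Then $R_d\le(1+o(1))\,v_d/(\log v_d)^2$. If, in addition,
$\mu(r-0)>\log d$ along the sequence, then
\[
R_d\sim\frac{v_d}{(\log v_d)^2}.
\]}

The proof begins by identifying the worst payoff. Put
\[
m(p)=\E\max_{i\le d}N_p^i,\qquad \ell_p=\log m(p),\qquad j(p)=\log d-\ell_p .
\]
By the strong Markov property $(N^1_p,\dots,N^d_p)$ is a martingale in $p$, so
$m$ does not decrease. Since $m/\psi$ does not increase, $m$ is continuous. Also
$m(x)=1$ and $m\le d$. Thus $j$ is continuous and nonincreasing, with
$j(x)=\log d$ and $j_\infty:=j(r-0)\ge0$. Define
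\[
g^*(y)=1\quad(y<x),\qquad g^*(y)=\psi(y)/m(y)\quad(y\ge x).
\]
Then $g^*\in\G$, and every threshold yields exactly $1$ for this payoff. Any
$g\in\G$ with $V_d=1$ satisfies $g\le g^*$. Hence $R_d$ is the value $U_d$ for
the payoff $g^*$.

For $z>0$ let
\[
S=\inf\{t\ge0:\ e^{-\rho t}g^*(X_t)\ge e^z\},\qquad D(z)=d\,e^z\,\Pb(S<\infty).
\]
As $g^*/\psi$ does not increase, Lemma 1 applies with $f_i=g^*$ and
$\theta=e^z$. Stopping at $\min_iS_i$ yields $e^z$ whenever this time is finite.
Therefore
\begin{equation}\label{RD}
e^z\bigl(1-\exp(-e^{-z}D(z))\bigr)\le R_d\le e^z+D(z).
\end{equation}

Next we express $D$ through the functions $\Lambda_p$. For
$j_\infty<s<\log d$ let $p_s$ be the largest $p$ with $j(p)=s$, and put
\[
F(p,z)=\exp\{j(p)-\Lambda_p(\ell_p+z)\},\qquad
H(z)=\int_{j_\infty}^{\log d}F(p_s,z)\,ds .
\]

{\sc Lemma 3.} {\it
\emph{i)} For $p>x$ and $k>0$, with $\eps_k=-\log(1-e^{-k})$,
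\begin{equation}\label{quant}
\Lambda_p(\ell_p-k)-\eps_k\le j(p)\le\Lambda_p(\ell_p+k)+\eps_k .
\end{equation}
In particular, $F(p,z)\le2$ for $z\ge\log2$.

\emph{ii)} If $w>0$ and $z-2w\ge\log2$, then
\begin{equation}\label{DH}
H(z)\le D(z)\le\frac{2e^w+H(z-2w)}{(1-e^{-w})^2}.
\end{equation}}

{\it Proof.} i) For every $c>0$,
\[
d\,\Q_p(N_p\ge c)\Bigl(1-\frac{m(p)}{c}\Bigr)\le m(p)\le c+d\,\Q_p(N_p\ge c).
\]
For the left inequality, restrict $\max_iN^i_p$ to the event that exactly one
$N^i_p$ is at least $c$, and apply Markov's inequality to the maximum of the
others. The right one follows from
$\max_iN_p^i\le c+\sum_iN^i_p\mathbf 1\{N^i_p\ge c\}$. Take $c=m(p)e^{k}$ on the
left and $c=m(p)e^{-k}$ on the right. The last assertion follows because
$\eps_k=\log2$ for $k=\log2$.

ii) Let $M_t=e^{-\rho t}\psi(X_t)$. Stopped at $\tau_p$, it is a bounded
martingale with terminal value $N_p$. All events involving $X_S$ are understood
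to include $S<\infty$.

Since $g^*$ is nondecreasing, $X_t<X_S$ for $t<S$. So $X_S>x$, and $X_S\le p$
holds if and only if $S\le\tau_p$. Put $J=j(X_S)$. We have $M_S=e^zm(X_S)$, hence
\begin{equation}\label{DJ}
D(z)=\E[e^JM_S;\ S<\infty].
\end{equation}
If $N_p\ge e^zm(p)$, then $S\le\tau_p<\infty$. By optional sampling,
\[
e^{-j(p)}F(p,z)=\E[N_p;\ N_p\ge e^zm(p)]\le\E[M_S;\ X_S\le p].
\]
Take $p=p_s$, for which $\{X_S\le p_s\}=\{J\ge s\}$. Multiplying by $e^s$ and
integrating in $s$, we obtain $H(z)\le D(z)$.

On the event $\{X_S\le p,\ J\le j(p)+w\}$ we have $M_S\ge e^{z-w}m(p)$ and
\[
\E[N_p\mathbf 1\{N_p\ge e^{-w}M_S\}\mid\F_S]\ge(1-e^{-w})M_S .
\]
Consequently,
\begin{equation}\label{window}
e^{j(p)}\,\E[M_S;\ X_S\le p,\ J\le j(p)+w]\le\frac{F(p,z-2w)}{1-e^{-w}} .
\end{equation}
Letting $p\uparrow r$ and using $F\le2$, we see that the event
$\{J\le j_\infty+w\}$ contributes at most $2e^w/(1-e^{-w})$ to (\ref{DJ}). On
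$\{J>j_\infty+w\}$ write $e^J=(1-e^{-w})^{-1}\int_{J-w}^Je^s\,ds$. By Fubini's
theorem and (\ref{window}) with $p=p_s$, this event contributes at most
$(1-e^{-w})^{-2}H(z-2w)$. \quad$\Box$

\medskip
{\it Proof of Theorem 2.} Put $B=\sqrt{v_d}+2$.

i) Let $p>x$ and $s=j(p)\ge3$. By (\ref{quant}),
$\Lambda_p(\ell_p+\log2)\ge s-\log2>\log2$. Comparing with (\ref{tails}), we get
\begin{equation}\label{loc}
\mu(p)-\sqrt{v(p)}<\ell_p+\log2=\log d-s+\log2 .
\end{equation}
Now (\ref{vcomp}) gives $v(p)\le v_d+2\sqrt{v(p)}$, whence
\begin{equation}\label{B}
v(p)\le B^2 .
\end{equation}
Choose $u_0\le\ell_p+\log2$ with $\Lambda_p(u_0)=s-\log2$. By (\ref{tails}),
\[
\mu(p)-\sqrt{v(p)}<u_0\le\mu(p)+\sqrt{2s\,v(p)} .
\]
So the chord of $\Lambda_p$ between $\mu(p)-\sqrt{v(p)}$ and $u_0$ has slope at
least
\[
\frac{s-2\log2}{B(1+\sqrt{2s})}\ge\frac{\sqrt s}{4B}.
\]
By convexity, $\Lambda_p$ grows at least this fast to the right of $u_0$. Hence
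\begin{equation}\label{dom}
F(p,z)\le2\exp\Bigl\{-\frac{(z-\log2)\sqrt s}{4B}\Bigr\}
\qquad(s=j(p)\ge3,\ z\ge\log2).
\end{equation}
For $s<3$ we use $F\le2$. Integration gives $H(z)\le6+64B^2/(z-\log2)^2$ for
$z>\log2$. Taking $w=1$ and $z=3+\log B$ in (\ref{RD}) and (\ref{DH}), we obtain
\[
R_d\le e^3B+(1-e^{-1})^{-2}\bigl(2e+6+64B^2/(\log B)^2\bigr),
\]
which proves i).

ii) Put $T=\log v_d$, and let $z$ vary along the sequence so that $z/T\to1$. Fix
$y>0$ and set $s=y\,v_d/T^2$. Eventually $3\le s<v_d/2\le\log d$. We claim that,
along the terms for which $s>j_\infty$,
\begin{equation}\label{lim}
F(p_s,z)\to e^{-\sqrt{2y}} .
\end{equation}

Write $p=p_s$. By (\ref{quant}),
\begin{equation}\label{two}
\Lambda_p(\ell_p-\log2)\le s+\log2,\qquad\Lambda_p(\ell_p+\log2)\ge s-\log2 .
\end{equation}
The first of these inequalities, together with (\ref{tails}) and (\ref{B}), gives
\[
\log d-\mu(p)\le s+\log2+B\sqrt{2(s+\log2)}=o(v_d).
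\]
So $v(p)\sim v_d$, by (\ref{vcomp}) and (\ref{B}). By Lemma 2\,iii), the convex
nondecreasing functions
\[
G(u)=\frac{T^2}{v_d}\,\Lambda_p\Bigl(\mu(p)+\frac{u\,v_d}{T}\Bigr)
\]
converge to $u^2/2$ at every $u>0$. Then (\ref{two}) shows that
$(\ell_p-\mu(p))T/v_d\to\sqrt{2y}$.

When convex functions converge to a differentiable function on an open interval,
their one-sided derivatives converge locally uniformly. Since $T^2/v_d\to0$, it
follows that the one-sided derivatives of $\Lambda_p$ equal
$(\sqrt{2y}+o(1))/T$, uniformly on $[\ell_p-2T,\ell_p+2T]$. Applying
(\ref{quant}) with $k=\sqrt T$, we find $\Lambda_p(\ell_p)=s+o(1)$. Therefore
$\Lambda_p(\ell_p+z)=s+\sqrt{2y}+o(1)$, which is (\ref{lim}).

Now substitute $s=y\,v_d/T^2$ in the integral $H(z)$. The range $s<3$ contributes
at most $6$ to $H(z)$. On the remaining range, (\ref{dom}) eventually bounds the
integrand by $2e^{-\sqrt y/5}$. Since $\int_0^\infty e^{-\sqrt{2y}}\,dy=1$,
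Fatou's lemma gives
\begin{equation}\label{Hup}
H(z)\le(1+o(1))\,v_d/T^2\qquad\text{whenever }z/T\to1 .
\end{equation}
Take $z=T-3\log T$ and $w=\sqrt T$. Both $e^z$ and $e^w$ are $o(v_d/T^2)$, so
(\ref{RD}), (\ref{DH}) and (\ref{Hup}) yield $R_d\le(1+o(1))v_d/T^2$.

Finally, let $\mu(r-0)>\log d$. Then some $p$ has $\mu(p)=\log d$ and
$v(p)=v_d$. For this $p$ either $j(p)<3$ or (\ref{loc}) holds, so
$j_\infty\le j(p)\le\sqrt{v_d}+3$. Hence, for each $y>0$, the condition
$s>j_\infty$ is eventually satisfied. By dominated convergence,
$H(z)\sim v_d/T^2$. Taking $z=T$ in the left inequalities of (\ref{RD}) and
(\ref{DH}), we get
\[
R_d\ge v_d\bigl(1-e^{-H(T)/v_d}\bigr)\sim v_d/T^2 . \qquad\Box
\]

{\bf Corollary 1.} {\it Fix the diffusion, $x$ and $\rho$. If $v(r-0)<\infty$,
then $\sup_dR_d<\infty$. If $v(r-0)=\infty$, then $v_d\to\infty$ and
$R_d\sim v_d/(\log v_d)^2$ as $d\to\infty$.}

\medskip
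{\it Proof.} We have $v_d\uparrow v(r-0)$. By (\ref{incr}), $v(r-0)=\infty$
implies $\mu(r-0)=\infty$. \quad$\Box$

\medskip
{\bf Corollary 2.} {\it
\emph{i)} Let $dX_t=X_t(\alpha\,dt+\sigma\,dW_t)$, and let $\beta$ be the
positive root of $\frac12\sigma^2\beta(\beta-1)+\alpha\beta=\rho$. Then, as
$d\to\infty$,
\[
R_d\sim2\Bigl(1+\frac{\sigma^2\beta^2}{2\rho}\Bigr)^{-2}
\frac{\log d}{(\log\log d)^2}.
\]

\emph{ii)} Let $\bar R_d$ be the supremum of $R_d$ over all diffusions of
Section 1, all starting points and all $\rho>0$. Then, as $d\to\infty$,
\[
\bar R_d\sim\frac{2\log d}{(\log\log d)^2}.
\]}

{\it Proof.} i) Here $\log\psi_\rho(p)=\beta\log(p/x)$. Put
$\Delta=\sigma^2\beta+\alpha-\sigma^2/2$, so that
$\beta\Delta=\rho+\sigma^2\beta^2/2$. The first two derivatives of $\beta$ in
$\rho$ are $1/\Delta$ and $-\sigma^2/\Delta^3$. Thus
\[
\mu(p)=\frac{\sigma^2\beta^2}{2\Delta}\log\frac px,\qquad
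v(p)=\frac{\rho^2\sigma^2}{\Delta^3}\log\frac px,\qquad
v_d=\frac{2\rho^2}{(\beta\Delta)^2}\log d,
\]
and Corollary 1 applies.

ii) Choose arbitrary data for each $d$. Along a subsequence with bounded $v_d$,
the numbers $R_d$ are bounded by Theorem 2\,i). Along a subsequence with
$v_d\to\infty$, Theorem 2\,ii) and $v_d\le2\log d$ give
$R_d\le(2+o(1))\log d/(\log\log d)^2$. This proves the upper bound. For the lower
bound use i) with $\alpha=\rho/2$. Then $\beta\le2$, so the constant in i) tends
to $2$ as $\sigma\to0$. \quad$\Box$

\medskip
For the process of \cite[Example 1]{AS13}, where $\alpha=1/2$ and $\sigma=1$, the
constant in i) equals $1/2$ for every discount rate.

\medskip
{\bf Remark.} Giving the identical projects different thresholds $p_i$ does not
change the order of the loss. Indeed, let
$Z_i=g(p_i)e^{-\rho\tau^i_{p_i}}=h(p_i)N^i_{p_i}$. Since $h(p_i)m(p_i)\le V_d$,
inequality (\ref{quant}) with $k=\log2$ gives $\E[Z_i;\,Z_i\ge2V_d]\le2V_d/d$.
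Hence $\E\max_iZ_i\le4V_d$.

\bigskip
{\bf 6. Mean reversion and the call option.}\quad
The next example shows how much mean reversion is needed to keep the loss
bounded.

\medskip
{\bf Example 3.} Let $dX_t=-|X_t|^\gamma\,\mathrm{sign}(X_t)\,dt+dW_t$ on
$\mathbb R$, where $\gamma>0$. For $y>0$ the positive function
$u=\psi_\rho'/\psi_\rho$ satisfies $u'=2\rho+2y^\gamma u-u^2$. For
$k=u/y^\gamma$ this reads
\[
(\log k)'=y^\gamma\bigl(2-k-\gamma y^{-1-\gamma}+2\rho y^{-2\gamma}/k\bigr).
\]
For large $y$ the right side exceeds $\eps y^\gamma/2$ where $k\le2-\eps$, and is
below $-\eps y^\gamma/2$ where $k\ge2+\eps$. So $u\sim2y^\gamma$ as $y\to\infty$.
The functions $u_1=\partial u/\partial\rho$ and
$u_2=-\partial^2u/\partial\rho^2$ solve the linear equations
\[
u_1'=2-2(u-y^\gamma)u_1,\qquad u_2'=2u_1^2-2(u-y^\gamma)u_2 .
\]
Variation of constants and l'H\^opital's rule give $u_1\sim y^{-\gamma}$ and
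$u_2\sim y^{-3\gamma}$. By (\ref{muv}),
\[
\mu'(p)=u(p)-\rho u_1(p)\sim2p^\gamma,\qquad
v'(p)=\rho^2u_2(p)\sim\rho^2p^{-3\gamma}.
\]
By Corollary 1, \emph{$R_d$ is bounded if and only if $\gamma>1/3$.} This range
includes the Ornstein--Uhlenbeck process, $\gamma=1$. In the other cases
\[
R_d\asymp\frac{(\log d)^{(1-3\gamma)/(1+\gamma)}}{(\log\log d)^2}
\quad\Bigl(\gamma<\frac13\Bigr),\qquad
R_d\asymp\frac{\log\log d}{(\log\log\log d)^2}\quad\Bigl(\gamma=\frac13\Bigr),
\]
where $\asymp$ means that the ratio of the two sides stays between positive
constants as $d\to\infty$.

\medskip
The worst payoff $g^*$ depends on $d$. The loss is unbounded, though smaller,
even for the standard real option, for which a threshold is exactly optimal when
$d=1$.

\medskip
{\bf Proposition.} {\it Let $dX_t=X_t(\alpha\,dt+\sigma\,dW_t)$ with
$\alpha<\rho$, and let $g(y)=(y-c)^+$, $c\ge0$. Put
$b=1+2(\rho-\alpha)/\sigma^2$. Then, as $d\to\infty$,
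\[
U_d\asymp d^{1/b},\qquad U_d/V_d\asymp(\log d)^{1/(2b)} .
\]}

{\it Proof.} By scaling we may take $x=1$. With $\delta=b\sigma^2/2$ we have
$e^{-\rho t}X_t=\exp(\sigma W_t-\delta t)$. This process reaches a level
$\theta\ge1$ with probability $\theta^{-b}$. Let $\theta=d^{1/b}$. Stopping when
one of the $d$ discounted processes reaches $\theta$ gives
$U_d\ge(1-e^{-1})(\theta-c)$ for large $d$. Bounding the reward by the supremum
of these processes gives $U_d\le\theta+d\int_\theta^\infty u^{-b}\,du=O(\theta)$.

Now take a threshold $p=e^y$, $y>0$, and put $Z=y-\rho\tau_p$. By the formula for
the first passage density of Brownian motion with drift, $Z$ has at a point $z<y$
the density
\[
f_y(z)=e^{-bz}\,\frac{z+\rho s}{\rho\sigma\sqrt{2\pi s^3}}
\exp\Bigl\{-\frac{(z-\delta s)^2}{2\sigma^2s}\Bigr\},\qquad s=\frac{y-z}{\rho}.
\]
The function $(1+\rho u)u^{-3/2}\exp\{-(1-\delta u)^2/(2\sigma^2u)\}$ is bounded
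for $u>0$. Writing $s=uz$, we see that $f_y(z)\le C_1e^{-bz}z^{-1/2}$ for
$z\ge1$, with $C_1$ independent of $y$. Define $z_d$ by
$d\,e^{-bz_d}z_d^{-1/2}=1$, so that $e^{z_d}\asymp(d/\sqrt{\log d})^{1/b}$. Since
$g(p)\le p$,
\[
V_d\le\sup_y\E\max_ie^{Z^i}\le e^{z_d}
+C_1d\int_{z_d}^\infty e^{(1-b)z}z^{-1/2}\,dz=O(e^{z_d}).
\]
Conversely, take $y=(1+\rho/\delta)z_d$. For $z\in[z_d,z_d+1]$ we have
$s\sim z_d/\delta$ and $z-\delta s=O(1)$, so $f_y(z)\asymp1/d$. Hence
$\Pb(\max_iZ^i\ge z_d)$ is bounded away from zero. As $g(p)\ge p/2$ for large
$d$, we conclude that $V_d\asymp e^{z_d}$. \quad$\Box$

\end{document}
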